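# The Bias–Variance Frontier of Conformal Prediction under Sequential Data Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal prediction can be calibrated on heterogeneous data by weighting each point with the density ratio of the test law to the average calibration law. Plassier et al. (2024) showed that, with $N$ points, the coverage of this method fluctuates by $O(N^{-1/2})$ and has bias $O(\sqrt{\log N/N})$. We determine how far the bias can be reduced when only the average law is fixed and the individual laws may be chosen as data arrive. For bounded ratios and fluctuations of size $d$ between $N^{-1/2}$ and $N^{-1/3}$, the smallest worst-case bias has order $(Nd)^{-3/2}$. Thus root-$N$ accuracy forces a bias of order $N^{-3/4}$, and the classical bias $1/N$ forces fluctuations of order $N^{-1/3}$. The lower bound needs one data-dependent binary decision, and it holds even when the average calibration law equals the test law. For sub-Gaussian ratios, the worst-case bias of the method of Plassier et al. has exact order $(\log N)^{1/4}N^{-3/4}$, and no equally accurate method does better.

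## 1 Introduction

Conformal prediction (CP) turns a calibration sample $\mathcal D_N=\{(X_k,Y_k)\}_{k=1}^N$ into a prediction set $\mathcal C$ that should miss a new observation with probability $\alpha$. Its quality is described by the miscoverage rate

$$\alpha(\mathcal D_N)=\mathbb P\big(Y_{N+1}\notin\mathcal C(X_{N+1})\mid \mathcal D_N\big).$$

For i.i.d. data, split CP has two properties at once. The mean of $\alpha(\mathcal D_N)$ is within $1/N$ of $\alpha$, and its fluctuations have order $N^{-1/2}$ (Vovk, 2012). Randomization removes the remaining bias (Vovk et al., 2005).

Plassier et al. (2024) treat independent calibration points with different laws $P^1,\dots,P^N$. Their weights use only the average of these laws. They retain the $N^{-1/2}$ fluctuations and bound the bias by $O(\sqrt{\log N/N})$. They also observe that a subsampling method (Plassier et al., 2023) has a better bias bound but a larger variance. This raises two questions. How small can the bias be made from knowledge of the average law? And is a trade-off with the variance unavoidable?

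If the laws are fixed in advance and the density ratio is bounded, a swapping argument of Bhattacharyya and Barber (2024) gives bias $O(1/N)$, so the two rates are compatible. But a server may fix the overall composition of the sample and decide later which agents will supply it. For example, it may choose a stratification after a pilot round. Weighted sample means remain exactly unbiased under such designs. We show that conformal coverage behaves differently.

Our contributions are as follows.

- We prove that any method with fluctuations at most $d$ has worst-case bias at least of order $(Nd)^{-3/2}$. The bound covers randomized and query-dependent methods that know all the realized covariate laws; see Section 2.
- We attain this bound by randomizing the quantile level. We also find the exact order of the worst-case bias of the method of Plassier et al. under their sub-Gaussian assumption.
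- We construct a two-round federated example in which ordinary split CP undercovers by order $N^{-3/4}$, although the average calibration law is exactly the test law; see Section 3.

## 2 Conformal Prediction under Sequential Heterogeneity

Write $Z_k=(X_k,Y_k)$, fix a real score function $V$, and put $V_k=V(Z_k)$. Fix $\alpha\in(0,1)$, and set $\beta=1-\alpha$ and $a=\min(\alpha,\beta)$.

**H1.** There is a filtration $(\mathcal F_k)$ such that $Z_k$ is $\mathcal F_k$-measurable, with conditional law $P^k=P^k_X\times P_{Y|X}$ given $\mathcal F_{k-1}$. The average $N^{-1}\sum_kP^k$ is almost surely equal to a non-random law $P^{\rm cal}$. The test point is independent of the calibration process and has law $Q=Q_X\times P_{Y|X}\ll P^{\rm cal}$. The function $F(v)=Q(V\le v)$ is continuous.

An instance of H1 is *static* if the laws $P^k$ are non-random. The calibration points are then independent, as in Plassier et al. (2024). We put

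$$\lambda=\frac{\mathrm dQ}{\mathrm dP^{\rm cal}},\qquad \kappa=\int\lambda\,\mathrm dQ\ \ge 1 .$$

### 2.1 Rules, Bias and Deviation

A *rule* receives $Q_X$, the realized laws $P_X^1,\dots,P_X^N$, the data and private randomness. It returns a measurable set $\mathcal C\subseteq\mathcal X\times\mathcal Y$. It is not told how the laws were chosen. For a randomized rule we also condition on its randomness, so that $\alpha(\mathcal D_N)=1-Q(\mathcal C)$.

The rule of Plassier et al. is

$$\mathcal C^{\rm mix}=\Big\{(x,y):V(x,y)\le \operatorname{Quantile}_\beta\Big(\frac{\lambda(x)\delta_\infty+\sum_k\lambda(X_k)\delta_{V_k}}{\lambda(x)+\sum_k\lambda(X_k)}\Big)\Big\}.$$

For $\lambda\equiv1$ it is ordinary split CP.

The *bias* of a rule is $|\mathbb E\,Q(\mathcal C)-\beta|$. To measure fluctuations, we compare $\mathcal C$ with the oracle set $\mathcal C^*=\{z:F(V(z))\le\beta\}$:

$$\mathcal R(\mathcal C)=2\int_{\mathcal C\triangle\mathcal C^*}|F(V(z))-\beta|\,Q(\mathrm dz),\qquad \operatorname{dev}=\big(\mathbb E\,\mathcal R(\mathcal C)\big)^{1/2}.$$

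Under $Q$, the variable $F(V)$ is uniform. Hence every threshold set $\mathcal C=\{V\le\hat q\}$ satisfies

$$\mathcal R(\mathcal C)=(\alpha(\mathcal D_N)-\alpha)^2 .$$

For threshold rules, the *deviation* $\operatorname{dev}$ is therefore the root mean square error of the miscoverage rate. For general sets, some comparison with $\mathcal C^*$ is necessary. Otherwise one could ignore the data and output $\mathcal Y$ on a covariate region of mass $\beta$ and $\emptyset$ elsewhere.

### 2.2 The Optimal Trade-off

**Lower bound.** The following is our main result. Its proof is sketched below and given in Appendix A.

**Theorem 2.1.** *There is $c=c(\alpha)>0$ with the following property. Let $L\ge1$ and $N^{-1/2}\le d\le c/L$. There is a finite family $\mathcal H$ of instances of H1 with $\lambda\le L$ and $\kappa\le2$, in which the calibration laws depend on the data only through one binary decision, such that the following holds. Suppose that a rule and a number $b\geq 0$ satisfy*

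1. *$\mathbb E\,Q(\mathcal C)\ge1-\alpha-b$ on every instance in $\mathcal H$;*
2. *$\mathbb E\,Q(\mathcal C)\le1-\alpha+b$ and $\operatorname{dev}\le d$ on every static instance in $\mathcal H$.*

*Then*

$$b\ \ge\ c\,\sqrt L\,(Nd)^{-3/2}.$$

*For $L=1$, every instance in $\mathcal H$ has $P^{\rm cal}=Q$.*

Condition 2 concerns only independent data. So an accurate rule that stays valid after one adaptive decision must overcover in the original static model. The theorem also shows that no randomization yields exact coverage together with vanishing deviation.

**Matching guarantees.** At $d\asymp N^{-1/2}$, the existing method attains the lower bound.

**Theorem 2.2.** *Assume H1 and $\lambda\le L\le\sqrt N$. Then $\mathcal C^{\rm mix}$ satisfies*

$$\operatorname{dev}\le7\sqrt{\kappa/N},\qquad \operatorname{bias}\le C(\alpha)\,\kappa^{1/4}L^{1/2}N^{-3/4}.$$

*On static instances its bias is at most $2L/N$.*

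The last sentence follows from the argument of Bhattacharyya and Barber (2024). We need it to identify the sign of the worst-case error.

To reach the rest of the frontier, we randomize the quantile level. Let $\xi$ have density $\frac{15}{16}(1-s^2)^2$ on $[-1,1]$, independently of the data. With $w_k=\lambda/N$ and $h>0$, define

$$\mathcal C^h=\{V\le\hat q\},\qquad \hat q=\inf\Big\{v\in\mathbb R:\sum_kw_k(Z_k)\big(\mathbf 1\{V_k\le v\}-\beta\big)\ge h\xi\Big\}. \tag{1}$$

Computing $\hat q$ takes one weighted quantile.

**Theorem 2.3.** *Assume H1, $\lambda\le L\le\sqrt N$ and $0<h\le a/4$. Then $\mathcal C^h$ satisfies*

$$\operatorname{dev}\le h+4\sqrt{\kappa/N},\qquad \operatorname{bias}\le b_h:=\frac{160\,\kappa\sqrt L}{(Nh)^{3/2}}+\frac{9L+\kappa/a}{N}.$$

*If $b_h\le a/2$, the rule run at level $\alpha-b_h$ has marginal coverage in $[1-\alpha,\,1-\alpha+2b_h]$.*

Let $b^*(N,L,d)$ be the infimum of the worst-case bias among rules whose worst-case deviation is at most $d$. Both worst cases range over the instances of H1 with $\lambda\le L$ and $\kappa\le2$.

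**Corollary 2.4.** *For $12N^{-1/2}\le d\le\min\{c/L,(NL)^{-1/3}\}$,*

$$b^*(N,L,d)\asymp\sqrt L\,(Nd)^{-3/2},$$

*with constants depending only on $\alpha$.*

For fixed $L$, the bias therefore decreases from $N^{-3/4}$ to $N^{-1}$ as the deviation increases from $N^{-1/2}$ to $N^{-1/3}$.

Theorem 2.2 of Plassier et al. (2024) assumes sub-Gaussian ratios. Under that tail condition we obtain the exact order, including the logarithm.

**Corollary 2.5.** *Fix $\sigma\ge2$ and consider the instances of H1 with $\int e^{\lambda^2/\sigma^2}\mathrm dP^{\rm cal}\le2$. As $N\to\infty$, the rule $\mathcal C^{\rm mix}$ has worst-case deviation $O(N^{-1/2})$. Its worst-case bias and its worst-case undercoverage both have exact order*

$$(\log N)^{1/4}\,N^{-3/4}.$$

*Every rule with worst-case deviation $O(N^{-1/2})$ on this class has worst-case bias at least of this order.*

**Sketch of Proof.** We describe the argument for Theorem 2.1 with $L=1$. A pilot round of $m\asymp Nd$ points probes a block of scores of mass about $d$. It leaves that mass uncertain by about $\sqrt m/N$.

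The server then chooses between two designs with the same average law. Under the first, the number of low scores is a fixed integer $j$. Under the second, it is binomial with mean $j$. Given the observed count, the two designs look identical.

Let $g(j)$ be, roughly, the fraction of the pilot block that the rule covers when it observes $j$ low scores. The server can correlate its choice with the pilot's sampling error. Small bias then requires

$$\big|\mathbb E\,g(\operatorname{Bin}(n,j/n))-g(j)\big|\lesssim bN/\sqrt m\qquad\text{for all }j,$$

where $n=N-m$. Thus $g$ is almost harmonic for the Wright–Fisher chain. Small deviation requires $g$ to pass from $0$ to $1$ over a window of order $Nd$. The chain crosses this window with constant probability in about $Nd^2$ steps. Hence $Nd^2\cdot bN/\sqrt m\gtrsim1$, which is the claimed bound.

## 3 Federated Calibration with One Adaptive Decision

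We now specify $\mathcal H$. The integer $m$ is chosen in Appendix A. Put $n=N-m$ and $\varepsilon=mL/N<1$.

**Agents.** The covariate space is the disjoint union of $[m]$ and a set $\mathcal G$ of $n^2$ points. The law $Q_X$ gives mass $L/N$ to each point of $[m]$ and spreads mass $1-\varepsilon$ uniformly over $\mathcal G$. A bijection $\tau:[n]^2\to\mathcal G$ arranges $\mathcal G$ as a grid. Each agent supplies one point when called.

- Pilot agent $i\in[m]$ has covariate $i$.
- Row agent $i\in[n]$ has a covariate uniform on $\tau(\{i\}\times[n])$.
- Column agent $i\in[n]$ has a covariate uniform on $\tau([n]\times\{i\})$.

**Labels.** Let $\mathcal Y=[0,4]$ and $V(x,y)=y$. The label law has parameters $J\subseteq[n]$ and $e\in\{0,1\}$. Put

$$p_0=\tfrac12,\qquad p_1=\tfrac12+\tfrac1{4\sqrt m}.$$

At a pilot covariate, $Y$ has density $p_e$ on $[1,2]$ and $1-p_e$ on $[3,4]$. At $\tau(i,i')$, it is uniform on $[0,1]$ if $i\in J$ and uniform on $[2,3]$ otherwise.

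**The server.** The server first collects the vector $\mathbf y$ of pilot labels. It then calls all row agents with probability $\pi(\mathbf y)$, and otherwise calls all column agents. Both choices give the same average law. We have $\lambda=L$ on $[m]$ and $\lambda=(N-mL)/(N-m)\le1$ on $\mathcal G$. Hence H1 holds, $\kappa\le1+\varepsilon L$, and $\lambda\equiv1$ when $L=1$.

Let $\nu_e$ be the law of $\mathbf y$. Let $\nu=\nu_0\wedge\nu_1$ be the measure whose density is the minimum of their densities, and set $\pi_e=\mathrm d\nu/\mathrm d\nu_e$. This function depends only on the number of pilot labels in $[1,2]$. The family $\mathcal H$ consists of all $(\tau,J,e,\pi)$ with

$$\pi\in\{0,\ 1,\ \pi_e,\ 1-\pi_e\}.$$

The instances with $\pi\equiv0$ or $\pi\equiv1$ are static.

**Consequence for split CP.** Take $L=1$ and $d=10N^{-1/2}$. By Theorem 2.2, split CP satisfies condition 2 of Theorem 2.1 whenever $b\ge2/N$. For large $N$, it must therefore undercover by order $N^{-3/4}$ on some instance of $\mathcal H$.

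Informally, a pilot of about $\sqrt N$ points can overrepresent the interval $[1,2]$ by about $N^{1/4}$ points. This error matters only if the threshold enters or passes that interval. By choosing between rows and columns, the server controls how likely that is.

**When the average is not prescribed.** The same frontier holds for general data-dependent participation with a fixed bound on the ratio. Allow $P^{\rm cal}$ in H1 to be random, with $Q\le LP^{\rm cal}$ almost surely. Suppose $Q_X$ and the $P_X^k$ have densities $q$ and $f_k$ with respect to a common measure. In (1), use the predictable weights

$$w_k=\min\Big\{\frac LN,\ \frac{\big(q-\frac LN\sum_{i<k}f_i\big)_+}{f_k}\Big\}\,\mathbf 1\{f_k>0\}. \tag{2}$$

The sum $\sum_kw_kf_k$ telescopes to $\min\{q,\frac LN\sum_kf_k\}=q$. Our proof of Theorem 2.3 covers these weights, with $\kappa$ replaced by $L$. The lower bound carries over because this class contains $\mathcal H$.

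## 4 Related Work

Weighted CP was introduced by Tibshirani et al. (2019). The mixture weights, and the comparison of bias with variance that motivates this paper, come from Plassier et al. (2023, 2024). For disjoint groups of fixed sizes, Bhattacharyya and Barber (2024) bound the coverage loss by the largest weight and show that this is tight. Ying et al. (2024) bound the loss from pooling several sources by a total variation distance. Paul and Kuchibhotla (2026) give Kolmogorov–Smirnov-type coverage bounds for non-identically distributed scores. Pournaderi (2026) and Isaev et al. (2026) obtain sharp training-conditional results under covariate shift with i.i.d. calibration data.

For dependent data, coverage bounds have been derived from swap distances (Barber et al., 2023), concentration (Oliveira et al., 2024), mixing (Barber and Pananjady, 2026) and functional dependence (Zhai et al., 2026). H1 assumes no stationarity, mixing or approximate exchangeability. Prinster et al. (2024) construct valid weights for arbitrary joint laws. These require the mechanism that selects the calibration laws, which our rules do not receive. We know of no earlier lower bound that links the bias and the fluctuations of conformal coverage.

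Adaptive sampling is known to make linear estimation harder; see Lin et al. (2023). That obstruction is absent here. For $|f|\le1$, the estimator $N^{-1}\sum_k\lambda(X_k)f(Z_k)$ of $\int f\,\mathrm dQ$ is unbiased with variance at most $\kappa/N$. General lower bounds on bias–variance trade-offs are developed by Derumigny and Schmidt-Hieber (2023).

Several of our tools are classical. The exponent $3/4$ is that of the remainder in the Bahadur representation (Bahadur, 1966; Kiefer, 1967), and Theorem 2.2 rests on a martingale version of that representation. Theorem 2.1 shows that one decision can turn this remainder into a bias that no equally accurate rule removes. The link between iterated Bernstein operators and the Wright–Fisher chain is described by Konstantopoulos et al. (2018). The weights (2) are in the spirit of the predictable stick-breaking weights of Hadad et al. (2021).

## 5 Conclusion

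When heterogeneous calibration laws are chosen sequentially, small bias and small fluctuations of the coverage are in conflict. We determined the order of this trade-off for biases above the classical level $L/N$. Under sub-Gaussian ratios, the bound $\sqrt{\log N/N}$ improves to $(\log N)^{1/4}N^{-3/4}$, and it cannot improve further without losing root-$N$ accuracy.

The adaptive decision is essential, since static designs allow a bias of order $L/N$. We leave open the frontier below that level, and the frontier for rules that are given the server's full decision mechanism. The constants have not been optimized.

## A Proof of the Lower Bound

We use the construction of Section 3. In the second round, the rule observes three things:

- an ordered partition of $\mathcal G$ into $n$ blocks of size $n$, namely the supports of the agents called;
- one marked point in each block, namely the covariates;
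- the $n$ labels.

Let $\Lambda_j$ be the following law for this record. The marked partition is uniform. Independently, a uniform $j$-subset of $[n]$ is drawn. Given these, the labels are independent, uniform on $[0,1]$ for indices in the subset and uniform on $[2,3]$ for the others.

**Lemma A.1.** *Let $\tau$ be a uniform bijection and $J$ an independent uniform $j$-subset of $[n]$. The record has law $\Lambda_j$ if the rows are called. It has law $\mathbb E\,\Lambda_{B}$, with $B\sim\operatorname{Bin}(n,j/n)$, if the columns are called.*

*Proof.* Let $I_1,\dots,I_n$ be independent and uniform on $[n]$, independent of $(\tau,J)$. The $i$-th covariate can be written as $\tau(i,I_i)$ for rows and as $\tau(I_i,i)$ for columns. Given $(I,J)$, the marked partition is the image under $\tau$ of a fixed marked partition. It is therefore uniform and independent of $(I,J)$.

For rows, the set of indices with labels in $[0,1]$ is $J$. For columns, it is $\{i:I_i\in J\}$. This set contains each index independently with probability $j/n$, so it has binomial size and is uniform given its size. ∎

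**Lemma A.2.** *Let $B_0=n\theta$ be an integer, and let $(B_t)$ be the Markov chain with $B_{t+1}\mid B_t\sim\operatorname{Bin}(n,B_t/n)$. If $\theta(1-\theta)\ge2v>0$ and $1\le t\le n$, then*

$$\mathbb P\Big(B_t/n\le\theta-\tfrac14v^{3/2}\sqrt{t/n}\Big)\ge v^3/4 .$$

*Proof.* Put $\Delta=B_t/n-\theta$ and $s=\sqrt{t/n}$. The chain is a martingale, and each step multiplies $\mathbb E[B_t(n-B_t)]$ by $1-1/n$. Hence $\mathbb E\Delta=0$ and

$$\mathbb E\Delta^2=\theta(1-\theta)\big(1-(1-1/n)^t\big)\in[vs^2,\ s^2/4].$$

Hoeffding's lemma, applied conditionally at each step, gives $\mathbb P(|\Delta|>x)\le2e^{-2x^2/s^2}$. Integrating gives $\mathbb E\Delta^4\le s^4$. By Hölder's inequality,

$$\mathbb E\Delta_-=\tfrac12\mathbb E|\Delta|\ge\frac{(\mathbb E\Delta^2)^{3/2}}{2(\mathbb E\Delta^4)^{1/2}}\ge\tfrac12v^{3/2}s .$$

The Paley–Zygmund inequality now gives $\mathbb P(\Delta_-\ge\frac12\mathbb E\Delta_-)\ge(\mathbb E\Delta_-)^2/(4\mathbb E\Delta^2)\ge v^3/4$. ∎

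*Proof of Theorem 2.1.* Set

$$v=\alpha\beta/4,\qquad K=6v^{-3/2},\qquad m=\lceil KdN/L\rceil ,$$

and take $c\le v^{3/2}/(20(K+1))$. Since $L\le1/d\le Nd$, the number $\varepsilon=mL/N$ satisfies

$$Kd\le\varepsilon\le(K+1)d,\qquad \varepsilon\le\varepsilon L\le v^{3/2}/20\le a/8. \tag{3}$$

In particular $m<N$ and $\kappa\le2$.

**Step 1: consequences of small bias.** Fix $(\tau,J)$ and write $Q_e$ for the test law. Let $\mathbb E^{\mathbf y}_{\rm row}$ and $\mathbb E^{\mathbf y}_{\rm col}$ denote expectation over the second round and the rule's randomness, with the pilot labels fixed at $\mathbf y$. The law of $\mathcal C$ under each of them depends on neither $e$ nor $\pi$. The marginal coverage is

$$\gamma_e(\pi)=\int\Big[\pi(\mathbf y)\,\mathbb E^{\mathbf y}_{\rm row}Q_e(\mathcal C)+(1-\pi(\mathbf y))\,\mathbb E^{\mathbf y}_{\rm col}Q_e(\mathcal C)\Big]\nu_e(\mathrm d\mathbf y).$$

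Since $\pi_e\,\mathrm d\nu_e=\mathrm d\nu$,

$$\int(\mathbb E^{\mathbf y}_{\rm row}-\mathbb E^{\mathbf y}_{\rm col})Q_e(\mathcal C)\,\nu(\mathrm d\mathbf y)=\gamma_e(\pi_e)-\gamma_e(0)=\gamma_e(1)-\gamma_e(1-\pi_e). \tag{4}$$

By conditions 1 and 2, the middle expression is at least $-2b$ and the last is at most $2b$. So (4) has absolute value at most $2b$.

Let $\phi_1(\mathcal C)$ and $\phi_3(\mathcal C)$ be the fractions of $[m]\times[1,2]$ and $[m]\times[3,4]$ that lie in $\mathcal C$, under the uniform measures. Put $\phi=\phi_1-\phi_3$. For every set $\mathcal C$,

$$Q_1(\mathcal C)-Q_0(\mathcal C)=\frac{\varepsilon}{4\sqrt m}\,\phi(\mathcal C).$$

Moreover $\chi^2(\nu_1\|\nu_0)=(1+\frac1{4m})^m-1<1$. The total variation distance between $\nu_0$ and $\nu_1$ is thus at most $1/2$, so $\nu$ has mass $|\nu|\ge1/2$.

Let $g(j)$ be the expectation of $\phi(\mathcal C)$ when the pilot labels have law $\nu/|\nu|$ and the second-round record is independent with law $\Lambda_j$. Subtract (4) for $e=0$ from (4) for $e=1$, and average over $\tau$ and over all $J$ of size $j$. Lemma A.1 gives

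$$\big|\mathbb E\,g(\operatorname{Bin}(n,j/n))-g(j)\big|\le\frac{32\,b\sqrt m}{\varepsilon},\qquad 0\le j\le n. \tag{5}$$

**Step 2: consequences of small deviation.** Take $e=0$ and $|J|=j$, and put $\mu_j=(1-\varepsilon)j/n$. The blocks $[m]\times[1,2]$ and $[m]\times[3,4]$ each have test mass $\varepsilon/2$. On the first, $F(V)\in[\mu_j,\mu_j+\varepsilon/2]$. On the second, $F(V)\ge1-\varepsilon/2\ge\beta+\varepsilon$. Therefore

$$\frac{\mathcal R(\mathcal C)}{\varepsilon^2}\ge
\begin{cases}
\phi_3&\text{for every }j,\\
\phi_1+\phi_3&\text{if }\mu_j\ge\beta+\varepsilon,\\
1-\phi_1+\phi_3&\text{if }\mu_j\le\beta-2\varepsilon .
\end{cases}$$

Apply $\operatorname{dev}\le d$ to the static instances with $\pi\equiv1$. Use $\nu/|\nu|\le2\nu_0$ and average over $(\tau,J)$. Since $2d^2/\varepsilon^2\le v^3/18$, we obtain

$$g(j)\ge\mathbf 1\{\mu_j\le\beta-2\varepsilon\}-\frac{v^3}{18}\quad\text{for all }j,\qquad g(j)\le\frac{v^3}{18}\quad\text{if }\mu_j\ge\beta+\varepsilon. \tag{6}$$

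**Step 3: iteration.** Let $j_0$ be the least $j$ with $\mu_j\ge\beta+\varepsilon$, and put $\theta=j_0/n$. The increments of $\mu_j$ are at most $1/N\le\varepsilon$, so $\mu_{j_0}\le\beta+2\varepsilon$. By (3), $\theta\ge\beta$ and $1-\theta\ge\alpha-3\varepsilon\ge\alpha/2$. Hence $\theta(1-\theta)\ge2v$. Also, $j/n\le\theta-5\varepsilon$ implies $\mu_j\le\beta-2\varepsilon$.

Run the chain of Lemma A.2 from $j_0$ for $t=\lceil400n\varepsilon^2/v^3\rceil$ steps. By (3), $t\le n$. Since $N\varepsilon^2\ge1$, we also have $t\le401N\varepsilon^2/v^3$. Lemma A.2 and (6) give

$$\mathbb E\,g(B_t)-g(j_0)\ge\frac{v^3}4-\frac{v^3}9\ge\frac{v^3}8 .$$

Summing (5) along the chain bounds the left side by $32tb\sqrt m/\varepsilon$. As $\varepsilon/\sqrt m=\sqrt{\varepsilon L/N}$, it follows that

$$b\ge\frac{v^6}{256\cdot401}\,\sqrt L\,(N\varepsilon)^{-3/2}.$$

Finally use $\varepsilon\le(K+1)d$ and decrease $c$. ∎

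## B Moment Bounds for the Weighted Empirical Process

We work with $\mathcal F_{k-1}$-measurable weight functions $w_k$ that satisfy, almost surely and for constants $\ell,\rho$,

$$0\le w_k\le\ell,\qquad\sum_kw_k\,\mathrm dP^k=\mathrm dQ,\qquad\sum_k\int w_k^2\,\mathrm dP^k\le\rho,\qquad\ell^2\le\rho\le\ell. \tag{7}$$

Under the assumptions of Theorems 2.2 and 2.3, the weights $w_k=\lambda/N$ satisfy (7) with $\ell=L/N$ and $\rho=\kappa/N$. The weights (2) satisfy it with $\ell=\rho=L/N$.

Put $U_k=F(V_k)$. For $t\in[0,1]$ and $s\in\mathbb R$, define

$$S(t)=\sum_kw_k(Z_k)\big(\mathbf 1\{U_k\le t\}-\beta\big),\qquad T(s)=\int_0^1\mathbf 1\{S(t)<s\}\,\mathrm dt,$$

$$M(t)=S(t)-(t-\beta),\qquad M_0=M(\beta),\qquad D(t)=M(t)-M_0 .$$

The function $S$ is nondecreasing. Since $F(V)$ is uniform under $Q$, we have $Q(\mathcal C^h)=T(h\xi)$. We write $\operatorname{clip}$ for the projection onto $[0,1]$.

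**Lemma B.1.** *Let $A$ be the terminal value of a martingale started at $0$. Suppose its increments are bounded in absolute value by $\varsigma$ and its predictable quadratic variation is at most $\varsigma^2$. Then $\mathbb EA^4\le26\varsigma^4$.*

*Proof.* For $|x|\le1$ we have $e^x\le1+x+(e-2)x^2$. So $\exp(\pm A_k/\varsigma-(e-2)\langle A\rangle_k/\varsigma^2)$ are supermartingales, and $\mathbb E\cosh(A/\varsigma)\le e^{e-2}<2.06$. Now use $x^4\le24(\cosh x-1)$. ∎

**Lemma B.2.** *For $t\in[0,1]$, $u=t-\beta$ and $s\in\mathbb R$,*

$$\mathbb EM(t)=0,\qquad\mathbb EM(t)^2\le\rho,\qquad\mathbb EM(t)^4\le26\rho^2,$$

$$\mathbb ED(t)^2\le\ell|u|,\qquad|\mathbb E[D(t)M_0]|\le\ell|u|,\qquad\|T(s)-\beta\|_2\le|s|+4\sqrt\rho .$$

*Proof.* By (7), the conditional means of the summands of $S(t)$ add up to $t-\beta$. So $M(t)$ is a sum of martingale differences, with predictable variation at most $\rho$. The summands of $S(t)$ lie in $[-\beta\ell,\alpha\ell]$, so the differences are bounded by $\ell\le\sqrt\rho$. Together with Lemma B.1, this proves the first line.

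Up to sign, $D(t)$ is the compensated sum of $w_k(Z_k)\mathbf 1\{U_k\in I\}$ for an interval $I$ of length $|u|$. These terms lie in $[0,\ell]$, and their conditional means add up to $|u|$. For each term, the conditional variance is at most $\ell$ times the conditional mean. The same bound holds for its absolute conditional covariance with the $k$-th difference of $M_0$. Orthogonality of martingale differences gives the next two bounds.

Finally, let $y>0$ and $x=|s|+y$. If $T(s)>\beta+x$, then $M(\beta+x)<-y$. If $T(s)<\beta-x$, then $M(\beta-x)\ge y$. Hence

$$\mathbb E\big(|T(s)-\beta|-|s|\big)_+^2\le\int_0^\infty2y\min\{1,52\rho^2y^{-4}\}\,\mathrm dy=2\sqrt{52}\,\rho\le16\rho .\qquad∎$$

**Lemma B.3.** *Let $r=\sqrt\rho$ and $\Gamma=\sup_t|D(t)|/\max(r,|t-\beta|)$. Then $\|\Gamma\|_4\le C\sqrt{\ell/r}$ for an absolute constant $C$.*

*Proof.* Extend $D$ to $\mathbb R$ by $D(t)=D(\operatorname{clip}t)$. By Lemma B.1, its increment over an interval of length $x\ge\ell$ has fourth moment at most $26(\ell x)^2$.

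Let $R=2^H\ell$ for an integer $H\ge0$. At a point of the grid of mesh $\ell$ in $[\beta,\beta+R]$, the value of $D$ is a sum of dyadic increments, at most one from each generation. Between grid points, $|D|$ exceeds its maximum on the grid by at most $\ell$, because $D(t)+\operatorname{clip}t$ is nondecreasing. Thus

$$\Big\|\sup_{\beta\le t\le\beta+R}|D(t)|\Big\|_4\le\ell+\sum_{i=0}^H\big(2^i\cdot26(\ell R2^{-i})^2\big)^{1/4}\le C\sqrt{\ell R}.$$

The same holds to the left of $\beta$. Rounding $R$ upward extends the bound to all $R\ge\ell$. The lemma follows from

$$\Gamma\le\sum_{i\ge0}\frac{2^{1-i}}{r}\sup_{|t-\beta|\le2^ir}|D(t)|.\qquad∎$$

## C Proofs of Theorems 2.2 and 2.3

*Proof of Theorem 2.2.* For $Q$-almost every $z=(x,y)$, we have $z\in\mathcal C^{\rm mix}$ if and only if $S(F(V(z)))<\beta\lambda(x)/N$. Up to null sets, $\mathcal C^{\rm mix}$ therefore lies between the threshold sets with coverages $T(0)$ and $T(\ell)$. By Lemma B.2,

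$$\mathbb E\,\mathcal R(\mathcal C^{\rm mix})\le\mathbb E(T(0)-\beta)^2+\mathbb E(T(\ell)-\beta)^2\le41\rho .$$

This proves the deviation bound. For the bias, it suffices to bound $|\mathbb ET(s)-\beta|$ for $s\in\{0,\ell\}$.

**General instances.** Write $T=T(s)$ and $T'=\operatorname{clip}(\beta+s-M_0)$. Suppose $T>T'$. Then $T'\ge\beta+s-M_0$, and every $t\in[0,T)$ has $S(t)<s$. So $t-T'\le|D(t)|$ for these $t$. Similarly, if $T<T'$, then $T'-t\le|D(t)|$ for every $t\in(T,1]$. Letting $t\to T$ gives

$$|T-T'|\le\Gamma\max(r,|T-\beta|).$$

By Cauchy–Schwarz and Lemmas B.2 and B.3, $\mathbb E|T-T'|\le C\sqrt{\ell r}$. Using $(x-a)_+\le x^2/(4a)$, we also have

$$|\mathbb ET'-\beta|\le\ell+\mathbb E(|s-M_0|-a)_+\le\ell+\frac{\rho}{2a}.$$

Since $\rho\le\ell\le\sqrt{\ell r}$, the bias is at most $C(\alpha)\sqrt{\ell r}=C(\alpha)\kappa^{1/4}L^{1/2}N^{-3/4}$.

**Static instances.** We follow the swapping argument of Bhattacharyya and Barber (2024, Theorem 4.1). Let $Z_k'$ be an independent copy of $Z_k$, put $U_k'=F(V(Z_k'))$, and let $S^{(k)}$ be $S$ with $Z_k$ replaced by $Z_k'$. Then $\sup_t|S^{(k)}(t)-S(t)|\le\ell$. By (7) and symmetry,

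$$\mathbb ET(s)=\sum_k\mathbb E\big[w_k(Z_k')\mathbf 1\{S(U_k')<s\}\big]=\sum_k\mathbb E\big[w_k(Z_k)\mathbf 1\{S^{(k)}(U_k)<s\}\big].$$

Let $W=\sum_kw_k(Z_k)$, so that $\mathbb EW=1$. The points with $S(U_k)<2\ell$ have total weight at most $\beta W+2\ell$. Points of positive weight almost surely have distinct values $U_k$, so those with $S(U_k)<-\ell$ have total weight at least $\beta W-2\ell$. Hence $\mathbb ET(\ell)\le\beta+2\ell$ and $\mathbb ET(0)\ge\beta-2\ell$. ∎

*Proof of Theorem 2.3.* The deviation bound follows from Lemma B.2, because $|h\xi|\le h$. For the bias we assume only $h\le a/2$.

Let $\psi(x)=\mathbb P(h\xi>x)$. It is constant on each of $(-\infty,-h]$ and $[h,\infty)$. It satisfies $|\psi'|\le1/h$ and $|\psi''|\le3/(2h^2)$, and $\psi''$ is $15/(2h^3)$-Lipschitz. With $u=t-\beta$,

$$\mathbb E\,Q(\mathcal C^h)=\mathbb E\operatorname{clip}(\beta-M_0+h\xi)+\int_0^1\delta(t)\,\mathrm dt,$$

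$$\delta(t)=\mathbb E\big[\psi(u+M_0+D(t))-\psi(u+M_0)\big].$$

Both $M_0$ and $\xi$ are centered. So the first term differs from $\beta$ by at most $\mathbb E(|M_0|-a/2)_+\le\rho/(2a)$.

**The range $|u|\le2h$.** Two Taylor expansions give, with $D=D(t)$,

$$\big|\psi(u+M_0+D)-\psi(u+M_0)-\psi'(u)D-\psi''(u)DM_0\big|\le\frac{3D^2}{4h^2}+\frac{15|D|M_0^2}{4h^3}.$$

Take expectations and use $\mathbb ED=0$, Lemma B.2 and Cauchy–Schwarz:

$$|\delta(t)|\le\frac{9\ell|u|}{4h^2}+\frac{15\sqrt{26}\,\rho\sqrt{\ell|u|}}{4h^3}.$$

The integral over this range is at most $9\ell+73\rho\sqrt\ell\,h^{-3/2}$.

**The range $|u|>2h$.** The difference inside $\delta(t)$ vanishes unless $\max(|M_0|,|M(t)|)\ge|u|/2$. By Lemma B.2, this event has probability at most $832\rho^2/u^4$. The difference is always bounded by $|D|/h$. By Cauchy–Schwarz,

$$|\delta(t)|\le\sqrt{832}\,\rho\sqrt\ell\,h^{-1}|u|^{-3/2}.$$

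The integral over this range is at most $82\rho\sqrt\ell\,h^{-3/2}$.

Adding the three contributions gives

$$|\mathbb E\,Q(\mathcal C^h)-\beta|\le160\rho\sqrt\ell\,h^{-3/2}+9\ell+\frac\rho{2a}, \tag{8}$$

which is at most $b_h$. At level $\alpha-b_h$, the quantity $a$ is replaced by some $a'\ge a/2$, and $h\le a/4\le a'/2$. So (8) still bounds the bias at that level by $b_h$. This proves the last claim. ∎

## D Proofs of the Corollaries

*Proof of Corollary 2.4.* The lower bound is Theorem 2.1. For the upper bound, apply Theorem 2.3 with $h=d/2\le a/4$. The deviation is at most $d/2+4\sqrt{2/N}\le d$. The condition $d\le(NL)^{-1/3}$ gives $L/N\le\sqrt L(Nd)^{-3/2}$, so $b_h\le C(\alpha)\sqrt L(Nd)^{-3/2}$. ∎

*Proof of Corollary 2.5.* **Upper bounds.** The tail condition gives $\kappa\le\sigma^2$. With $L_0=2\sigma\sqrt{\log N}$, it also gives $P^{\rm cal}(\lambda>L_0)\le2N^{-4}$. By Cauchy–Schwarz, $\eta:=Q(\lambda>L_0)\le\sqrt2\,\sigma N^{-2}$.

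Replace $Q$ by $Q'=Q(\,\cdot\mid\lambda\le L_0)$. For large $N$, the new ratio is at most $2L_0\le\sqrt N$ and the new value of $\kappa$ is at most $4\sigma^2$. Theorem 2.2 gives the claimed upper bounds for $Q'$.

With probability at least $1-2N^{-3}$, no calibration point has $\lambda>L_0$. On this event, the sets $\mathcal C^{\rm mix}$ for $Q$ and for $Q'$ agree on $\{\lambda\le L_0\}$. The two test laws are within $\eta$ in total variation, so their score distribution functions are uniformly within $\eta$. Moreover

$$\mathcal R(\mathcal C)=2\int\big[(F(V)-\beta)_+\mathbf 1_{\mathcal C}+(\beta-F(V))_+\mathbf 1_{\mathcal C^c}\big]\,\mathrm dQ .$$

Returning from $Q'$ to $Q$ therefore changes the bias and $\operatorname{dev}^2$ by $O(N^{-2})$.

**Lower bounds.** Fix $A\ge1$, and apply Theorem 2.1 with $d=AN^{-1/2}$ and $L=\sqrt{\log N}$, for large $N$. The pilot covariates have $P^{\rm cal}$-mass $m/N\le(K+1)d$, and $\lambda\le1$ elsewhere. Since $\sigma\ge2$, for large $N$ we have

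$$\int e^{\lambda^2/\sigma^2}\,\mathrm dP^{\rm cal}\le e^{1/4}+(K+1)AN^{-1/4}\le2 .$$

So $\mathcal H$ lies in the class. Every rule with worst-case deviation at most $d$ thus has worst-case bias at least $cA^{-3/2}(\log N)^{1/4}N^{-3/4}$.

For $\mathcal C^{\rm mix}$, take $A=10$. Let $b$ be the larger of $2L/N$ and its maximal undercoverage on $\mathcal H$. By Theorem 2.2, both conditions of Theorem 2.1 hold. Since $2L/N=o\big((\log N)^{1/4}N^{-3/4}\big)$, the resulting lower bound applies to the undercoverage. ∎
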